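\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}

\title{Nonparametric admissibility of Kendall's tau matrix in every dimension,\\ and of its block average, under quadratic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

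\begin{document}
\maketitle

\begin{abstract}
Large Kendall's tau matrices are often estimated by averaging entries over blocks or by shrinking towards a structured target. We ask whether this can ever be done at no cost, as in Stein's phenomenon for normal means, and we prove that it cannot. For every dimension and every number $n\ge2$ of i.i.d.\ observations, the sample Kendall's tau matrix is admissible under Frobenius loss, among all estimators. The model may consist of all laws with continuous margins, or only of those with a smooth positive density. The result extends to U-statistics of order two whose bounded kernel depends only on the line spanned by the difference of its arguments and is continuous outside a closed null cone. The proof builds priors from nested Pitman--Yor partitions. We then assume that the variables form two known groups with a constant intergroup Kendall's tau. Over all laws with continuous margins that satisfy this assumption, the block average is an admissible estimator of the intergroup Kendall's tau under squared error loss.
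\end{abstract}

\section{Introduction}

The dependence between the $p$ components of a random vector is commonly summarized by its Kendall's tau matrix $\T$. This matrix depends only on the copula and requires no moment condition. Its usual estimator $\widehat\T$ computes the $p(p-1)/2$ sample Kendall's taus separately, so that no pair of variables borrows information from another one.

\medskip

When $p$ is large, this seems wasteful. Perreault, Duchesne and Ne\v{s}lehov\'a \cite{PDN} assume that the variables form exchangeable groups, and average the entries of $\widehat\T$ within blocks. Van der Spek and Derumigny \cite{SD} only assume that the off-diagonal blocks are constant, and study averages over a block, a row, a diagonal or a random set of entries. They suggest that these averages may serve as shrinkage targets even when the assumption fails. In their Open problem~1, they ask which estimator is best when it holds.

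\medskip

Both points lead to a question of decision theory. For three or more normal means, shrinkage towards an arbitrary target lowers the total risk at every parameter value \cite{Stein,JS}. The unbiased sample covariance matrix is also dominated, even without a parametric model (Remark~\ref{rem:cov}). If the same were true of $\widehat\T$, then some estimator would be better than $\widehat\T$ without any structural assumption.

\medskip

In this article, we show that there is no such estimator, whatever the dimension and the sample size (Theorem~\ref{th:main} and Corollary~\ref{cor:T}). Suppose that an estimator has Frobenius risk at most that of $\widehat\T$ for every law with a smooth positive density. Then it equals $\widehat\T$ almost everywhere. The competitor is arbitrary: it may learn a partition, threshold entries, or use more than the ranks. The corresponding statement holds over all laws with continuous margins.

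\medskip

A uniform gain therefore requires an assumption on the law. Under the two-group assumption of \cite{SD}, block averaging provides such a gain. We prove that, for the intergroup Kendall's tau and under squared error loss, no further uniform gain is possible over the laws with continuous margins (Theorem~\ref{th:block}). This is a finite-sample counterpart of the asymptotic comparison asked for in \cite{SD}.

\medskip

The closest earlier work uses stepwise Bayes arguments \cite{Johnson,Hsuan,Brown81}. They give the admissibility of the empirical distribution function under suitable losses \cite{CK,Brown88}, and of estimators of many nonparametric functionals \cite{MGV}. For a kernel of order two, the usual Dirichlet priors lead to a shrunken U-statistic, such as the sample variance with divisor $n+1$, and not to the U-statistic itself. Yu and Govindarajulu \cite{YG} proved that the Mann--Whitney statistic is admissible. That statistic is real-valued and linear in each of two empirical distributions. Gutmann \cite{Gutmann} excluded Stein's phenomenon for combinations of independent problems with finite sample spaces. This does not apply to the entries of $\widehat\T$, which come from a single sample. We know of no earlier admissibility result for Kendall's tau matrices.

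\medskip

The main difficulty is that one prior has to reproduce all entries of $\widehat\T$ as posterior means simultaneously. We keep the stepwise principle and Blyth's idea of approximating by Bayes rules \cite{Blyth}. The priors combine Dirichlet weights with \emph{negative} parameters and the nested Pitman--Yor partitions \cite{PY,Pitman} that describe Ruelle's probability cascades \cite{Ruelle,BS}. These partitions are classical. What is new is that their parameters can be chosen to cancel the shrinkage in every coordinate at once.

\medskip

Section~\ref{sec:matrix} treats the model without structure and constructs the priors. Section~\ref{sec:block} treats the structural assumption. All proofs are given in the Appendix.

\medskip

\noindent{\it Notation.} We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The function $\sign$ acts on each coordinate, and $\one$ is a vector or matrix of ones.

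\section{Admissibility without structural assumptions}
\label{sec:matrix}

\subsection{The framework}

Let $n\ge2$, and let $\X_1,\dots,\X_n$ be i.i.d.\ with law $P$ on $\R^p$. For a kernel $h:\R^p\to\R^q$, set
\[
\theta(P)=\E_P\,h(\X_1-\X_2),\qquad U_n=\frac1{n(n-1)}\sum_{t\ne t'}h(\X_t-\X_{t'}).
\]
The choice $h(x)=\sign(x)\sign(x)^\top$ gives $\theta=\T$ and $U_n=\widehat\T$. We only use the following properties of this kernel.

\begin{assumption}[Scale-free kernel]\label{as:kernel}
The function $h$ is Borel, $\|h\|\le H$ for some $H>0$, and $h(cx)=h(x)$ for all $c\neq0$. Moreover, $h$ is continuous on an open set $\Omega\subset\R^p\setminus\{0\}$ whose complement is Lebesgue-null and which satisfies $c\,\Omega=\Omega$ for all $c\ne0$.
\end{assumption}

We consider three models $\Pc_\infty\subset\Pc_{ac}\subset\Pc_c$. The first consists of the laws with an everywhere positive $C^\infty$ density, and the second of all laws with a density. The third consists of the laws for which $\X_1-\X_2\in\Omega$ almost surely. For Kendall's tau, $\Omega$ is the set of vectors with no zero coordinate, and $\Pc_c$ is the set of laws with continuous margins.

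An estimator is a Borel function $\delta$ of the sample, with risk $\E_P\|\delta-\theta(P)\|^2$. It is admissible in a model if no estimator has a risk that is at most as large throughout the model and strictly smaller somewhere.

\subsection{The main result}

\begin{theorem}\label{th:main}
Let $n\ge2$ and $p,q\ge1$, let $h$ satisfy Assumption~\ref{as:kernel}, and let $\Pc$ be one of $\Pc_\infty$, $\Pc_{ac}$, $\Pc_c$. If an estimator $\delta$ satisfies
\begin{equation}\label{eq:dom}
\E_P\|\delta-\theta(P)\|^2\le\E_P\|U_n-\theta(P)\|^2\qquad\text{for all }P\in\Pc,
\end{equation}
then $\delta=U_n$ almost surely under every $P\in\Pc$. In particular, $U_n$ is admissible in $\Pc$.
\end{theorem}

This theorem is proved in Appendix~\ref{app:main}. Applying it to the kernel $\mathcal{L}h$ and the estimator $\mathcal{L}\delta$, for a linear map $\mathcal{L}$, covers every quadratic loss.

\begin{corollary}\label{cor:T}
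Let $n\ge2$, $p\ge2$, and let $\Pc$ be one of the three models for Kendall's tau. For every linear map $\mathcal{L}$, the estimator $\widehat\T$ is admissible in $\Pc$ under the loss $\|\mathcal{L}(\delta-\T)\|^2$. Thus any estimator that improves on $\widehat\T$ at one law of $\Pc$ is strictly worse at another one.
\end{corollary}

Theorem~\ref{th:main} also applies to the multivariate Kendall's tau matrix of \cite{CM}, for which $h(x)=xx^\top/\|x\|^2$ and $\Omega=\R^p\setminus\{0\}$. It applies as well to the vector of all concordance probabilities studied in \cite{MNS}.

\begin{remark}\label{rem:cov}
The conclusion fails for the kernel $xx^\top/2$, which is neither bounded nor scale-free. Here $U_n$ is the unbiased estimator of the covariance matrix $\Sigma\neq0$. Assume finite fourth moments and denote its risk by $V$. Hoeffding's variance formula gives $V\ge2\{n(n-1)\}^{-1}\E\|h(\X_1-\X_2)-\Sigma\|^2$, and this expectation is at least $(\operatorname{tr}\Sigma)^2\ge\|\Sigma\|^2$. For $\lambda=1-\{n(n-1)\}^{-1}$, the estimator $\lambda U_n$ therefore has risk $\lambda^2V+(1-\lambda)^2\|\Sigma\|^2<V$.
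\end{remark}

\subsection{Construction of the priors}
\label{sec:priors}

We first work in a combinatorial model. Fix vectors $h_{ij}=h_{ji}\in\R^q$, for $i,j\in[n]$, of norm at most $H$. We call them \emph{colors}. For each $i$, list the elements of $[n]\setminus\{i\}$ as $j(i,1),\dots,j(i,n-1)$, and put $j(i,n)=i$.

A \emph{forest} on a set of observations is a sequence of partitions of this set, indexed by the depths $0,\dots,n-1$, each refining the previous one. The blocks are called \emph{nodes}, and the \emph{children} of a node are the nodes of the next depth that it contains. The nodes of depth $0$ are called \emph{regions}, and they carry distinct labels from $[n]$. The color of a pair of distinct observations is
\begin{itemize}
\item $h_{ij}$, if they lie in different regions $i$ and $j$;
\item $h_{i,j(i,l)}$, if both lie in region $i$ and their deepest common node has depth $l-1$, where $1\le l\le n$.
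\end{itemize}
For a forest $F$ on $[n]$, let $U(F)$ be the average color of all pairs. Appendix~\ref{app:main} realizes these colors as approximate values of $h$, by placing the children of a node along a line at a scale that decreases with the depth.

\medskip

Fix a nonempty set $I\subset[n]$ and $\eps\in(0,1)$. Put $\beta=(1-\eps)/|I|$ and, for $i\in I$, define
\begin{equation}\label{eq:alpha}
\alpha_{i,0}=\beta,\qquad
\alpha_{i,l}-\alpha_{i,l-1}=\frac\eps n+\beta\,1\{j(i,l)\in I\setminus\{i\}\},\quad l=1,\dots,n.
\end{equation}
Then $0<\alpha_{i,0}<\dots<\alpha_{i,n}=1$. For $0<\zeta<1/n$, draw a probability vector $(\pi_i)_{i\in I}$ with density proportional to $\prod_i\pi_i^{-\beta-1}1\{\min_i\pi_i\ge\zeta\}$ on the simplex. If $|I|=1$, this vector is constant.

Observations $1,2,\dots$ arrive one by one. Each chooses a region according to $(\pi_i)$ and then descends to depth $n-1$. Suppose that it is at a node $v$ of depth $l\le n-2$ in region $i$. Let $N_v$ be the number of earlier observations in $v$, and $k_v$ the current number of children of $v$. If $N_v=0$, it creates a child. Otherwise, it joins the child $w$ or creates a new child with respective probabilities
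\begin{equation}\label{eq:crp}
\frac{N_w-\alpha_{i,l+1}}{N_v-\alpha_{i,l}}\qquad\text{and}\qquad
\frac{k_v\alpha_{i,l+1}-\alpha_{i,l}}{N_v-\alpha_{i,l}}.
\end{equation}
This is the two-parameter Chinese restaurant rule \cite{Pitman}, applied at each depth. Let $F_n$ be the forest of the first $n$ observations, and let $C$ be the color of the pair $\{n+1,n+2\}$.

\begin{proposition}\label{prop:prior}
The random forest is exchangeable. If $\zeta$ is small enough, then every forest $F$ on $[n]$ whose set of region labels is exactly $I$ satisfies
\[
\Pb(F_n=F)>0\qquad\text{and}\qquad\big\|\E[C\mid F_n=F]-U(F)\big\|\le5H\eps.
\]
\end{proposition}

This is proved in Appendix~\ref{app:prior}. The weights $\pi_i$ make the posterior mean undercount the pairs that link two regions. The cascade in region $i$ adds back a term of the same form, whose mixture of colors is set by the increments in \eqref{eq:alpha}. Forests that miss a region of $I$ are not controlled, and they are dealt with at an earlier step.

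\section{Admissibility under the structural assumption}
\label{sec:block}

Split the variables into two known groups of sizes $b_1,b_2\ge1$, with $b_1+b_2=p$. The following condition is the Simplified Structural Assumption of \cite{SD}, stated for continuous margins.

\begin{assumption}[Constant off-diagonal block]\label{as:struct}
The law $P$ has continuous margins, and there is a number $\tau(P)$ such that $\T_{jk}(P)=\tau(P)$ whenever $j\le b_1<k$.
\end{assumption}

The block estimator is $\widehat\tau^B=(b_1b_2)^{-1}\sum_{j\le b_1<k}\widehat\T_{jk}$. Replacing the off-diagonal entries of $\widehat\T$ between the two groups by $\widehat\tau^B$ is an orthogonal projection onto a linear space containing $\T$. By Pythagoras' theorem, this dominates $\widehat\T$ under Assumption~\ref{as:struct} as soon as $b_1b_2>1$. So admissibility need not survive a restriction of the model, and Theorem~\ref{th:main} does not tell us whether $\widehat\tau^B$ can in turn be improved.

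\begin{theorem}\label{th:block}
Let $n\ge2$. If an estimator $\delta$ satisfies $\E_P(\delta-\tau(P))^2\le\E_P(\widehat\tau^B-\tau(P))^2$ for every law $P$ satisfying Assumption~\ref{as:struct}, then $\delta=\widehat\tau^B$ almost surely under each of these laws.
\end{theorem}

The proof, in Appendix~\ref{app:block}, uses different priors because they have to respect the constraint exactly. It involves singular laws, so we make no claim here for the submodel of laws with densities.

\begin{remark}
Theorem~\ref{th:block} shows that neither the row, diagonal and random estimators of \cite{SD} nor any data-driven weighting can be uniformly better than $\widehat\tau^B$. The block estimator is not uniformly best either. Take $b_1=b_2=3$, let $X_1,X_3,X_4,X_6$ be independent with continuous laws, and set $X_2=X_1$ and $X_5=-X_4$. Then $\tau=0$. The row average $(\widehat\T_{14}+\widehat\T_{15})/2$ and the diagonal average $(\widehat\T_{14}+\widehat\T_{25})/2$ vanish identically, whereas $\widehat\tau^B$ has positive variance.
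\end{remark}

\section{Conclusion}

Under quadratic loss and in the three nonparametric models considered here, Kendall's tau matrix shows no Stein phenomenon in any dimension. A constant off-diagonal block does allow a uniform improvement. For the intergroup Kendall's tau of two groups, the block average leaves no room for another one.

These results concern exact domination. They do not bound the size of the loss that a regularized estimator must incur, and they are compatible with large gains at most laws of practical interest. We have not treated ties, known margins, the operator norm loss, or the joint estimation of the intergroup Kendall's taus of three or more groups under the structural assumption.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:prior}}
\label{app:prior}

Write $(a)_m=a(a+1)\cdots(a+m-1)$, and drop the index $i$ from $\alpha_{i,l}$ when the region is clear. By \eqref{eq:crp}, a forest on finitely many observations, with region sizes $N_i$, has probability
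\[
\E\Big[\prod_{i\in I}\pi_i^{N_i}\Big]\ \prod_{l=0}^{n-2}\ \prod_{v\text{ of depth }l}
\frac{\prod_{a=1}^{k_v-1}(a\alpha_{l+1}-\alpha_l)\ \prod_{w\text{ child of }v}(1-\alpha_{l+1})_{N_w-1}}{(1-\alpha_l)_{N_v-1}} .
\]
This is positive and does not depend on the order of arrival. It remains to prove the inequality. Fix $F$, for which $N_i\ge1$ for all $i\in I$.

\medskip

\noindent{\it Two new observations in one region.} Condition on observations $n+1$ and $n+2$ both choosing region $i$. The probabilities in \eqref{eq:crp} telescope, so the first of them joins a given existing node $v$ of depth $l$ with probability $(N_v-\alpha_l)/(N_i-\beta)$. If the region has $K$ nodes of depth $l$, it therefore creates a new one with probability $(K\alpha_l-\beta)/(N_i-\beta)$. Put $D_l=\sum_vN_v(N_v-1)$, the sum being over these $K$ nodes. The probability that the two observations share a node of depth $l$ equals
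\[
\frac{\sum_v(N_v-\alpha_l)(N_v+1-\alpha_l)+(K\alpha_l-\beta)(1-\alpha_l)}{(N_i-\beta)(N_i+1-\beta)}
=\frac{D_l+(1-\alpha_l)(2N_i-\beta)}{(N_i-\beta)(N_i+1-\beta)} .
\]
Note that $K$ has cancelled. With $D_n=0$, the right-hand side vanishes at $l=n$. Let $S_i=\sum_{l=1}^n(D_{l-1}-D_l)h_{i,j(i,l)}$ be the sum of the colors of the ordered pairs in region $i$ of $F$, and let $\bar h_i=n^{-1}\sum_{j=1}^nh_{ij}$. Taking differences in $l$ and using \eqref{eq:alpha}, the conditional mean of $C$ is
\begin{equation}\label{eq:within}
\frac{S_i+(2N_i-\beta)\big(\beta\sum_{j\in I\setminus\{i\}}h_{ij}+\eps\bar h_i\big)}{(N_i-\beta)(N_i+1-\beta)} .
\end{equation}

\noindent{\it Averaging over the regions.} As $\zeta\to0$, the law of $(\pi_i)$ given $F_n=F$ converges to the Dirichlet law with parameters $N_i-\beta>0$. Their sum is $n-1+\eps$. With $G=(n-1+\eps)(n+\eps)$, the limiting moments are
\[
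\E\pi_i^2=\frac{(N_i-\beta)(N_i+1-\beta)}{G},\qquad \E\pi_i\pi_j=\frac{(N_i-\beta)(N_j-\beta)}{G}\quad(i\ne j).
\]
Since $h_{ij}=h_{ji}$, sums over $i,j\in I$ satisfy
\[
\sum_{i\ne j}(N_i-\beta)(N_j-\beta)h_{ij}=\sum_{i\ne j}N_iN_jh_{ij}-\sum_i(2N_i-\beta)\,\beta\sum_{j\ne i}h_{ij}.
\]
The last sum cancels the matching terms in \eqref{eq:within}. Hence
\[
\lim_{\zeta\to0}\E[C\mid F_n=F]=\frac{n(n-1)\,U(F)+\eps\sum_{i\in I}(2N_i-\beta)\bar h_i}{G}.
\]
As $\sum_i(2N_i-\beta)=2n-1+\eps$, this is a convex combination of $U(F)$ and the $\bar h_i$. The latter have total weight $\eps(2n-1+\eps)/G\le2\eps$, so the limit is within $4H\eps$ of $U(F)$. There are finitely many forests on $[n]$, and the result follows. \qed

\subsection{A localization lemma}

An arbitrary estimator need not be a function of the colors. The next lemma finds nearly monochromatic clusters inside any set of samples of positive probability. It is in the spirit of Eggleston's theorem on product subsets \cite{Eggleston}.

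\begin{lemma}\label{lem:loc}
Let $h$ satisfy Assumption~\ref{as:kernel}, let $P\in\Pc_c$, and let $A$ be a Borel set with $P^{\otimes n}(A)>0$. There are points $x_1,\dots,x_n$, with $x_i-x_j\in\Omega$ for $i\ne j$, that have the following property. For every integer $B\ge2$ and every $\varrho>0$, there are laws $\mu_1,\dots,\mu_n\ll P$ and vectors $c_1,\dots,c_n$ of norm at most $H$ such that
\begin{enumerate}
\item[(a)] $\mu_i$ is concentrated within distance $\varrho$ of $x_i$;
\item[(b)] $(\mu_1\otimes\dots\otimes\mu_n)(A)\ge1/2$;
\item[(c)] $\E\|h(Y-Y')-c_i\|\le(2+2H)/B$ for independent $Y,Y'\sim\mu_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A^*$ be the set of $x\in A$ such that $x_i-x_j\in\Omega$ for $i\neq j$, the dyadic cubes containing $x$ have positive $P^{\otimes n}$-measure, and the conditional probability of $A$ in these cubes tends to $1$. By martingale convergence, $P^{\otimes n}(A\setminus A^*)=0$. Fix $x\in A^*$.

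Partition the ball of radius $H$ into finitely many cells of diameter at most $1/B$. By Ramsey's theorem, there is an integer $M$ such that, among any $M$ points of $\R^p$, one can find $B$ points for which all the values $h(y-y')$ lie in one cell. Choose a dyadic cube $D_1\times\dots\times D_n\ni x$ of diameter at most $\varrho$ in which $A$ has conditional probability larger than $1-M^{-n}$.

For each $i$, draw $M$ independent points from $P(\cdot\mid D_i)$. By a union bound, with positive probability all $M^n$ tuples formed by one point from each $D_i$ lie in $A^*$, and all differences of distinct points from one $D_i$ lie in $\Omega$. Fix such an outcome. In each $D_i$, select $B$ of the points as in Ramsey's theorem, and let $c_i$ belong to the corresponding cell.

Surround the selected points by dyadic cubes $E_{i,1},\dots,E_{i,B}\subset D_i$ of a common side length. If this length is small enough, then $A$ has conditional probability at least $1/2$ in every product $E_{1,m_1}\times\dots\times E_{n,m_n}$. By continuity on $\Omega$, we can also ensure that $\|h(y-y')-c_i\|\le2/B$ for $y\in E_{i,m}$, $y'\in E_{i,m'}$ and $m\ne m'$. The laws $\mu_i=B^{-1}\sum_mP(\cdot\mid E_{i,m})$ then satisfy (a)--(c).
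\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}

\noindent{\it Step 1: reductions.} Projecting $\delta$ onto the ball of radius $H+1$ does not increase the risk, and the projection equals $U_n$ only where $\delta=U_n$. We may thus assume that $f=\delta-U_n$ is bounded. Both sides of \eqref{eq:dom} are then continuous in $P$ for the total variation distance. Since $\Pc_\infty$ is dense in $\Pc_{ac}$, it suffices to treat $\Pc=\Pc_{ac}$ and $\Pc=\Pc_c$. Inequality \eqref{eq:dom} reads
\begin{equation}\label{eq:dom2}
\E_P\big[\|f\|^2+2\langle f,\,U_n-\theta(P)\rangle\big]\le0\qquad\text{for all }P\in\Pc.
\end{equation}
Suppose, for a contradiction, that $A=\{\|f\|\ge a_0\}$ has positive $P_0^{\otimes n}$-measure for some $a_0>0$ and $P_0\in\Pc$. Take $x_1,\dots,x_n$ from Lemma~\ref{lem:loc}, and put $h_{ij}=h(x_i-x_j)$ for $i\ne j$.

\medskip

\noindent{\it Step 2: realizing the colors.} Fix $B\ge2$. For $\rho\in(0,1)$, apply Lemma~\ref{lem:loc} with $\varrho=\rho^n$. For $i\in[n]$ and $s\in\{0,\dots,B\}^{n-1}$, let $\mu_{i,s}$ be the translate of $\mu_i$ by
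\[
\sum_{l=1}^{n-1}\rho^l\,s_l\,(x_i-x_{j(i,l)}).
\]
In particular, $\mu_{i,0}=\mu_i$. Let $y$ and $y'$ be drawn from $\mu_{i,s}$ and $\mu_{i',s'}$. If $i\ne i'$, then $y-y'=x_i-x_{i'}+O(B\rho)$. If $i=i'$ and $s,s'$ first differ at position $l$, then
\[
y-y'=\rho^l(s_l-s'_l)\,\{x_i-x_{j(i,l)}+O(B\rho)\}.
\]
The constants depend only on $n$ and the points $x_i$. By Assumption~\ref{as:kernel}, we can choose $\rho$ so small that, in both cases, $y-y'\in\Omega$ and $h(y-y')$ is within $1/B$ of $h_{ii'}$ or $h_{i,j(i,l)}$, respectively. Since $\mu_i\ll P_0$, every mixture of the $\mu_{i,s}$ then belongs to $\Pc$.

A \emph{marked forest} is a forest together with a set of marked nodes of positive depth. It generates data as follows. Every marked node receives the slot $0$. The other nodes of positive depth receive independent slots, uniform on $\{1,\dots,B\}$. Given the slots, the $\X_t$ are independent and $\X_t\sim\mu_{i,s}$, where $i$ is the region of observation $t$ and $s$ lists the slots of its nodes. For a marked forest $\gamma$ on $[n]$, let $Q_{\gamma,B}$ be the resulting law of $(\X_1,\dots,\X_n)$.

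There are finitely many such $\gamma$. Along a subsequence of values of $B$, the limits
\[
h_{ii}=\lim_B c_i,\qquad a_\gamma=\lim_B\|f\|_{L^2(Q_{\gamma,B})}
\]
therefore exist. All the colors are now defined. If observation $i$ lies in region $i$ for every $i$ and all nodes of positive depth are marked, then $Q_{\gamma,B}=\mu_1\otimes\dots\otimes\mu_n$. For this $\gamma$, Lemma~\ref{lem:loc}(b) gives $a_\gamma\ge a_0/\sqrt2$.

Call a marked forest \emph{clean} if no two marked nodes have the same parent. In a clean forest, siblings receive distinct slots with probability $1-O(1/B)$. By the choice of $\rho$ and Lemma~\ref{lem:loc}(c),
\begin{equation}\label{eq:clean}
\E\big\|h(\X_t-\X_{t'})-\text{color of }\{t,t'\}\big\|\longrightarrow0\qquad\text{for a clean forest}.
\end{equation}

\noindent{\it Step 3: a minimal set of forests.} Choose $I\subset[n]$, minimal for inclusion, such that $a_\gamma>0$ for some $\gamma$ whose set of region labels is $I$. Among these $\gamma$, let $\Sc$ be the set of those with the smallest number $m$ of marked nodes. Every $\gamma\in\Sc$ is clean. Indeed, merging two marked siblings into one marked node changes neither $Q_{\gamma,B}$ nor the regions, and it lowers the number of marks.

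\medskip

\noindent{\it Step 4: the Bayes inequality.} Fix $\eps\in(0,1)$ and take the random forest of Proposition~\ref{prop:prior} for $I$ and $\eps$. Mark each node of positive depth independently with probability $\eta\in(0,1)$, and generate $\X_1,\X_2,\dots$ as in Step 2. The pairs $(i,s)$ attached to the observations form an exchangeable sequence with values in a finite set. By de Finetti's theorem, the $\X_t$ are conditionally i.i.d., given a random mixture $P$ of the $\mu_{i,s}$. This mixture belongs to $\Pc$, and $\theta(P)=\E[h(\X_{n+1}-\X_{n+2})\mid P,\X_1,\dots,\X_n]$. Integrating \eqref{eq:dom2} yields
\begin{equation}\label{eq:bayes}
\E\big[\|f\|^2+2\langle f,\,U(F_n)-C\rangle+2\langle f,\Delta\rangle\big]\le0,
\end{equation}
where $\Delta=U_n-U(F_n)+C-h(\X_{n+1}-\X_{n+2})$ satisfies $\|\Delta\|\le4H$.

Let $\Gamma$ and $\Gamma^+$ be the marked forests of the first $n$ and $n+2$ observations. Their joint law does not depend on $B$. Given $\Gamma^+$, the law of $(\X_1,\dots,\X_n)$ is $Q_{\Gamma,B}$. Hence $f$ and $C$ are independent given $\Gamma$. Also, $\E[C\mid\Gamma]=\E[C\mid F_n]$, because the marks are independent of the colors. By \eqref{eq:clean}, $\Delta$ tends to $0$ in mean on the event that $\Gamma^+$ is clean.

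Now let $B\to\infty$ in \eqref{eq:bayes}. Forests whose labels form a proper subset of $I$ contribute nothing, since $a_\gamma=0$ for them. For the others, the Cauchy--Schwarz inequality and Proposition~\ref{prop:prior} give
\begin{equation}\label{eq:limit}
\sum_{\gamma\text{ with labels }I}\Pb(\Gamma=\gamma)\,a_\gamma\Big\{a_\gamma-10H\eps-8H\,\Pb(\Gamma^+\text{ is not clean}\mid\Gamma=\gamma)\Big\}\le0.
\end{equation}

\noindent{\it Step 5: conclusion.} If $\gamma$ has underlying forest $F$ and $m'$ marks, then $\Pb(\Gamma=\gamma)\sim\Pb(F_n=F)\,\eta^{m'}$ as $\eta\to0$, with $\Pb(F_n=F)>0$. If $\gamma$ is clean, the conditional probability in \eqref{eq:limit} is at most $2(n-1)\eta$, because one of the at most $2(n-1)$ new nodes of positive depth has to be marked. Divide \eqref{eq:limit} by $\eta^m$ and let $\eta\to0$. Only the terms in $\Sc$ remain, each with a positive weight, so that
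\[
\min_{\gamma\in\Sc}a_\gamma\le10H\eps.
\]
The left-hand side is positive and does not depend on $\eps$. As $\eps$ is arbitrary, this is a contradiction. \qed

\subsection{Proof of Theorem~\ref{th:block}}
\label{app:block}

We need a family of priors for a binomial parameter.

\begin{lemma}\label{lem:ode}
Let $L\ge0$ be an integer, $0<a<b$ and $M>(L+a)(L+b)$. There is a prior for $R$ on $(0,1)$ such that, if $N$ is binomial with parameters $(L,R)$, then $\E[R^2\mid N]=(N+a)(N+b)/M$ for $N=0,\dots,L$.
\end{lemma}

\begin{proof}
Write $R=e^t/(1+e^t)$ and consider the equation $\psi''=\{(b-a)^2/4+MR^2\}\psi$ on $\R$. The coefficient is positive. It converges exponentially fast to $\lambda_\pm^2$ at $\pm\infty$, where $\lambda_-=(b-a)/2$ and $\lambda_+=(\lambda_-^2+M)^{1/2}$. By the asymptotic theory of linear equations \cite[Chapter 3]{CL}, there is a solution with $\psi\sim e^{-\lambda_+t}$ and $\psi'\sim-\lambda_+e^{-\lambda_+t}$ at $+\infty$, and it satisfies $\psi,\psi'=O(e^{\lambda_-|t|})$ at $-\infty$. Since the coefficient is positive, $\psi$ stays positive and decreasing on all of $\R$.

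The function $\phi=e^{(a+b)t/2}\psi$ solves $(\partial_t-a)(\partial_t-b)\phi=MR^2\phi$. Both $\phi$ and $\phi'$ are $O(e^{at})$ at $-\infty$. At $+\infty$ they are $O(e^{-\lambda t})$, where $\lambda=\lambda_+-(a+b)/2$, and $\lambda>L$ by the condition on $M$. Two integrations by parts give
\[
M\int R^2e^{Nt}\phi\,dt=(N+a)(N+b)\int e^{Nt}\phi\,dt,\qquad N=0,\dots,L.
\]
The likelihood is proportional to $e^{Nt}(1+e^t)^{-L}$. We can thus take the prior whose density in $t$ is proportional to the integrable function $(1+e^t)^L\phi$.
\end{proof}

Write $\sign(x)=(u,v)$ according to the two groups, and let $g(x)$ be the mean of the entries of $uv^\top$. Then $\widehat\tau^B$ is the U-statistic with kernel $g$, which satisfies Assumption~\ref{as:kernel} with $H=1$. As before, we may assume that $f=\delta-\widehat\tau^B$ is bounded. Suppose that $\{|f|\ge a_0\}$ has positive probability under some law satisfying Assumption~\ref{as:struct}, for some $a_0>0$. For each $B$, Lemma~\ref{lem:loc} provides laws $\mu_1,\dots,\mu_n$. We take $\varrho$ so small, and independent of $B$, that $g$ is constant on the differences between any two distinct clusters. All these laws live in a fixed cube $(-K,K)^p$.

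\medskip

\noindent{\it Step 1: laws that satisfy the constraint.} We use layers of extremal copulas, as in the mixtures of \cite{MNS}. For $s\in\{-1,1\}^p$ and $\ell\ge1$, let $\lambda_{\ell,s}$ be the law of $(K+\ell+V)s$, with $V$ uniform on $(0,1)$. If $y$ is drawn from $\lambda_{\ell,s}$ and $y'$ has a smaller supremum norm, then $\sign(y-y')=s$.

Let $O_1,\dots,O_J$ be the orbits of $\{-1,1\}^p$ under the permutations within the two groups. The function $g$ is constant on each orbit. For probability vectors $q_\ell$ on $O_\ell$, set $\mu_{n+\ell}=\sum_sq_\ell(s)\lambda_{\ell,s}$. Also set $\mu_-=\lambda_{J+1,(\one,-\one)}$ and $\mu_+=\lambda_{J+2,(\one,\one)}$. For small $\eta>0$ and $R\in(0,1)$, define
\[
P_R=\sum_{i=1}^{n+J}w_i\mu_i+\Big(1-\sum_{i=1}^{n+J}w_i\Big)\{R\mu_-+(1-R)\mu_+\},
\qquad w_i=\eta^{(n+1)^{n+J-i}}.
\]
This law has continuous margins. Up to a multiple of $\one$, the off-diagonal block of $\T(P_R)$ equals
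\[
M_0+\sum_{\ell=1}^J\omega_\ell\sum_{(u,v)\in O_\ell}q_\ell(u,v)\,uv^\top .
\]
Here $M_0$ comes from the pairs drawn from $\mu_1,\dots,\mu_n$, and its entries are at most $(w_1+\dots+w_n)^2$ in absolute value. The numbers $\omega_\ell\ge w_{n+\ell}^2$ and the matrix $M_0$ depend neither on $R$ nor on the $q_\ell$.

When $q_\ell$ is uniform, its inner sum is $g(s)\one$ for any $s\in O_\ell$. The matrices $uv^\top$ span all $b_1\times b_2$ matrices, so the matrices $uv^\top-g(u,v)\one$ span those whose entries sum to zero. Moreover, $M_0/\omega_\ell\to0$ as $\eta\to0$. We can therefore perturb the uniform vectors so as to cancel the nonconstant part of $M_0$. The resulting $q_\ell$ do not depend on $R$, and they tend to the uniform vectors as $\eta\to0$, uniformly in $B$. With this choice, $P_R$ satisfies Assumption~\ref{as:struct}, and $\tau(P_R)=1-2R^2+O(\eta)$ uniformly in $B$ and $R$.

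\medskip

\noindent{\it Step 2: the Bayes inequality.} Let $\gamma$ assign each observation to one of the components $\mu_1,\dots,\mu_{n+J},\mu_-,\mu_+$. Denote by $r_i$ the number of observations assigned to $\mu_i$ and by $N$ the number assigned to $\mu_-$. Put $r=\sum_ir_i$ and $L=n-r$. Let $Q_{\gamma,B}$ be the corresponding product law when the $q_\ell$ are uniform.

Along a subsequence of values of $B$, the $c_i$ of Lemma~\ref{lem:loc} converge and the limits $a_\gamma=\lim_B\|f\|_{L^2(Q_{\gamma,B})}$ exist. One of these limits is positive, by Lemma~\ref{lem:loc}(b). Given $\gamma$, the statistic $\widehat\tau^B$ converges in mean to
\[
\tau_\gamma=1-2\,\frac{(N+r)(N+r-1)-\kappa}{n(n-1)}.
\]
Here $\kappa\in[0,r(r-1)]$ is the sum of the limiting values of $(1+g)/2$ over the ordered pairs among the $r$ observations from $\mu_1,\dots,\mu_{n+J}$. It depends only on $(r_i)$.

Let $\Sc$ consist of the assignments with $a_\gamma>0$ for which the exponent of $\eta$ in $\prod_iw_i^{r_i}$ is smallest. The $r_i$ are the digits of this exponent in base $n+1$. Hence all $\gamma\in\Sc$ have the same $r$, $L$ and $\kappa$.

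Give $R$ a prior $\nu$ on $(0,1)$ and integrate the inequality $\E_{P_R}[f^2+2f(\widehat\tau^B-\tau(P_R))]\le0$. Given $\gamma$, the sample is independent of $R$. Its density with respect to $Q_{\gamma,B}$ tends uniformly to $1$ as $\eta\to0$, and this is also uniform in $B$. Let $B\to\infty$, divide by the common value of $\prod_iw_i^{r_i}$ on $\Sc$, and let $\eta\to0$. As in Appendix~\ref{app:main}, we obtain
\begin{equation}\label{eq:blockineq}
\sum_{\gamma\in\Sc}\Big(\int R^N(1-R)^{L-N}d\nu\Big)\,a_\gamma\Big\{a_\gamma-2\big|\tau_\gamma-\E_\nu[1-2R^2\mid N]\big|\Big\}\le0,
\end{equation}
where $N$ is binomial with parameters $(L,R)$ in the conditional expectation. This is impossible if the absolute values can be made arbitrarily small for all $\gamma\in\Sc$ at once.

\medskip

\noindent{\it Step 3: choice of the prior.} Suppose that $r\ge1$. Then $(N+r)(N+r-1)-\kappa=(N+a)(N+b)$, where $a=r-\frac12-(\kappa+\frac14)^{1/2}\ge0$ and $b=2r-1-a>a$. For $\eps>0$, apply Lemma~\ref{lem:ode} with $a+\eps$, $b+\eps$ and $M=(n+2\eps)(n-1+2\eps)$. Its condition holds because $(L+a+\eps)(L+b+\eps)=(n+\eps)(n-1+\eps)-\kappa$. As $\eps\to0$, the posterior mean of $1-2R^2$ tends to $\tau_\gamma$ for every $N$. This contradicts \eqref{eq:blockineq}.

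Suppose now that $r=0$, so that $\kappa=0$ and $L=n$. Let $N_0$ be the smallest value of $N$ on $\Sc$. If $N_0\le1$, then $\tau_\gamma=1$ for the assignments with $N=N_0$. Take for $\nu$ the point mass at $R$, divide \eqref{eq:blockineq} by $R^{N_0}$ and let $R\to0$. A nonempty sum of positive terms $a_\gamma^2$ remains, which is a contradiction. If $N_0\ge2$, take the density proportional to $R^{-2}(1-R)^{\eps-1}$ on $(\zeta,1)$. For $N\ge2$ and $\zeta\to0$, the posterior tends to the beta law with parameters $(N-1,\,n-N+\eps)$, whose second moment is $N(N-1)/\{(n-1+\eps)(n+\eps)\}$. Letting $\eps\to0$ again contradicts \eqref{eq:blockineq}. \qed

\begin{thebibliography}{99}

\bibitem{Blyth} C.~R. Blyth. On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.}, 22:22--42, 1951.

\bibitem{BS} E.~Bolthausen and A.-S. Sznitman. On Ruelle's probability cascades and an abstract cavity method. \emph{Comm. Math. Phys.}, 197:247--276, 1998.

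\bibitem{Brown81} L.~D. Brown. A complete class theorem for statistical problems with finite sample spaces. \emph{Ann. Statist.}, 9:1289--1300, 1981.

\bibitem{Brown88} L.~D. Brown. Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs. \emph{Ann. Statist.}, 16:1567--1593, 1988.

\bibitem{CM} K.~Choi and J.~Marden. A multivariate version of Kendall's $\tau$. \emph{J. Nonparametr. Stat.}, 9:261--293, 1998.

\bibitem{CL} E.~A. Coddington and N.~Levinson. \emph{Theory of Ordinary Differential Equations}. McGraw-Hill, 1955.

\bibitem{CK} M.~P. Cohen and L.~Kuo. The admissibility of the empirical distribution function. \emph{Ann. Statist.}, 13:262--271, 1985.

\bibitem{Eggleston} H.~G. Eggleston. Two measure properties of Cartesian product sets. \emph{Quart. J. Math.}, 5:108--115, 1954.

\bibitem{Gutmann} S.~Gutmann. Stein's paradox is impossible in problems with finite sample space. \emph{Ann. Statist.}, 10:1017--1020, 1982.

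\bibitem{Hsuan} F.~C. Hsuan. A stepwise Bayesian procedure. \emph{Ann. Statist.}, 7:860--868, 1979.

\bibitem{JS} W.~James and C.~Stein. Estimation with quadratic loss. In \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, volume~1, pages 361--379, 1961.

\bibitem{Johnson} B.~McK. Johnson. On the admissible estimators for certain fixed sample binomial problems. \emph{Ann. Math. Statist.}, 42:1579--1587, 1971.

\bibitem{MNS} A.~J. McNeil, J.~G. Ne\v{s}lehov\'a and A.~D. Smith. On attainability of Kendall's tau matrices and concordance signatures. \emph{J. Multivariate Anal.}, 191:105033, 2022.

\bibitem{MGV} G.~Meeden, M.~Ghosh and S.~Vardeman. Some admissible nonparametric and related finite population sampling estimators. \emph{Ann. Statist.}, 13:811--817, 1985.

\bibitem{PDN} S.~Perreault, T.~Duchesne and J.~G. Ne\v{s}lehov\'a. Detection of block-exchangeable structure in large-scale correlation matrices. \emph{J. Multivariate Anal.}, 169:400--422, 2019.

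\bibitem{Pitman} J.~Pitman. \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875. Springer, 2006.

\bibitem{PY} J.~Pitman and M.~Yor. The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.}, 25:855--900, 1997.

\bibitem{Ruelle} D.~Ruelle. A mathematical reformulation of Derrida's REM and GREM. \emph{Comm. Math. Phys.}, 108:225--239, 1987.

\bibitem{Stein} C.~Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, volume~1, pages 197--206, 1956.

\bibitem{SD} R.~van der Spek and A.~Derumigny. Fast estimation of Kendall's Tau and conditional Kendall's Tau matrices under structural assumptions. arXiv:2204.03285, 2022.

\bibitem{YG} Q.~Yu and Z.~Govindarajulu. Admissibility and minimaxity of the UMVU estimator of $P\{X<Y\}$. \emph{Ann. Statist.}, 23:598--607, 1995.

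\end{thebibliography}

\end{document}
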